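# Four Generic Anchors Suffice: An Elementary Proof of the Self-selecting Ensemble Theorem

Claude

*Autonomous unpublished manuscript*

Estimating the rotation of an object with finite symmetry group $G$ means choosing a representative of a coset in $\mathrm{SO}(3)/G$. Xiang showed that one continuous function must make large errors in this task, whereas four continuous functions can be chosen so that one of them is always correct. The latter theorem was derived from the dimension bound for the Lusternik–Schnirelmann category. In this paper, we prove it by linear algebra. Each function returns the representative nearest to a fixed anchor, and four generic anchors cannot all encounter a tie, because no unit vector is orthogonal to a basis. One formula covers every $G$ and also supplies the classifier. We also reduce the tight error bound for a single function to a short degree computation, which settles the odd cyclic groups that were left open, and we show that three functions are not enough.

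CCS Concepts: • **Mathematics of computing** → **Algebraic topology**; • **Computing methodologies** → *Neural networks*.

Additional Key Words and Phrases: rotation, symmetry, ensemble, general position

## 1 INTRODUCTION

A symmetric object looks the same in several positions, so a network that estimates its rotation has several correct answers to choose from. The choice cannot be made continuously. The remedy proposed in [Xiang 2021] is the *self-selecting ensemble*, in which several continuous functions each make a prediction and a classifier picks one.

The main theorem of that work, its theorem 8, says that four functions suffice for every finite symmetry. Its companion, in appendix D.3 there, says that a single function attains the largest possible error. The first rests on a general theorem about covering manifolds by contractible sets. The second uses the Borsuk–Ulam theorem and a special choice of elements in each group, and it requires $G$ to contain a half-turn.

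Both results have more direct proofs. In what follows, we

- Construct the four functions and their classifier for every finite $G$, citing no theorem of topology (theorem 3);
- Prove the tight error bound by one argument for all groups, including the conjectured odd cyclic case (theorem 2);
- Deduce that four is the minimum ensemble size under every non-trivial symmetry, and also without symmetry if the outputs are quaternions (theorem 4).

No result of [Xiang 2021] is assumed. The proof of the main theorem needs only the notation of section 4.1 and is contained in section 4.3.

## 2 RELATED WORKS

### 2.1 Ensembles from Covering Theorems

The four-function theorem was stated without a formal proof in [Xiang and Li 2020]. In [Xiang 2021] it is derived from the bound $\mathrm{cat}(X)\le\dim X+1$, cited from [Takens 1968], and a cover is constructed for $G=D_2$ to illustrate a general recipe. The shortest other route we know is the standard one for bounding the genus of a fibration [Schwarz 1966]: triangulate the quotient and group the open stars of the barycentric subdivision by dimension. On either route, one must then choose local sections, shrink their domains and extend them continuously to the whole space. Our construction needs none of these steps.

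### 2.2 Nearest Representatives and Generic Directions

Without symmetry, choosing among four formulas by the largest quaternion coordinate is the method of [Shepperd 1978]. With symmetry, [Pitteri et al. 2019] select the representative nearest to one of several reference rotations and train a classifier to choose the reference. Their references are rotations about the symmetry axes, and these can all tie on the same input.

The closest precedent for our argument is [Dym et al. 2024], where point clouds are sorted along several generic directions and each direction is weighted by how well it separates the points. Generic templates and their Voronoi cells also appear in max filtering [Mixon and Qaddura 2022]. We borrow nearest representatives, genericity and margin weights from these works. We add the observation that, for quaternions, they yield exactly four globally continuous functions by a linear independence argument.

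### 2.3 Degree Obstructions

Lemma 1 below is a standard consequence of degree theory, in the spirit of [Dold 1983]; our contribution is its use for the error bound. Theorem 4 is a version for estimators of the classical lower bound on the genus of a free action on a sphere [Krasnosel'skii 1955].

## 3 MOTIVATING EXAMPLE: A REGULAR POLYGON

Consider a planar shape with $n$-fold symmetry, $n\ge2$. The correct answers for one input are the vertices of a regular $n$-gon on the unit circle.

As the shape makes a full turn, the input runs through the same loop $n$ times. A continuous output therefore winds $kn$ times around the circle for some integer $k$. Relative to the true rotation it winds $kn-1\ne0$ times, so every possible error occurs.

Now mark a point of the circle as an *anchor*, and output the vertex nearest to it. This rule fails only when the anchor lies midway between two adjacent vertices. A second anchor in general position is never midway at the same time. So we can always follow the anchor whose nearest vertex wins by the larger margin.

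Both observations carry over to 3D, with degree in place of winding number and four anchors in place of two.

## 4 THEORETICAL RESULTS

### 4.1 Inputs, Estimators and Errors

Identify the quaternions $\mathbb H$ with $\mathbb R^4$, with dot product $p\cdot q$, and write $N(v)=v/\|v\|$. The unit quaternions form the 3-sphere $\mathrm{Sp}(1)$. Multiplication by one of them, on either side, is a rotation of $\mathbb R^4$. Let $R:\mathrm{Sp}(1)\to\mathrm{SO}(3)$ be the usual double cover, with kernel $\{\pm1\}$.

Fix a finite subgroup $G$ of $\mathrm{SO}(3)$ and let $\Gamma=R^{-1}[G]$, a finite group containing $-1$. The input space is
$$X=\mathrm{SO}(3)/G=\mathrm{Sp}(1)/\Gamma .$$
An input is thus a finite set $x=q\Gamma$ of unit quaternions. An output $p$, or the rotation $R(p)$, is *correct* if $p\in x$.

The *error* of an output is its rotation distance to the nearest correct answer. For $e\in\mathrm{Sp}(1)$, the output $qe$ on the input $q\Gamma$ has error
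$$\varepsilon(e)=2\arccos\max_{\gamma\in\Gamma}\,(e\cdot\gamma).$$
Hence the largest possible error is $\rho_G=\max_e\varepsilon(e)$. Its values, computed in appendix A, are listed in table 1.

*Table 1. The largest possible error under each symmetry.*

| $G$ | $C_n$ | $D_n\ (n\ge2)$ | $T$ | $O$ | $I$ |
|---|---|---|---|---|---|
| $\rho_G$ | $\pi$ | $\arccos(-\sin^2\frac{\pi}{2n})$ | $\frac\pi2$ | $\arccos\frac{2\sqrt2-1}{4}$ | $\arccos\frac{3\sqrt5-1}{8}$ |

An *estimator* is a continuous map $X\to\mathrm{Sp}(1)$ or, when $G$ is non-trivial, a continuous map $X\to\mathrm{SO}(3)$. The excluded case is solved by the identity map.

### 4.2 The Error of a Single Estimator

We use two textbook facts [Hatcher 2002, proposition 1.33 and sections 2.2, 3.3]:

- Every continuous map $\mathrm{Sp}(1)\to\mathrm{SO}(3)$ lifts through $R$, since the 3-sphere is simply connected.
- A continuous map between closed connected oriented 3-manifolds has an integer degree. The degree is homotopy invariant, is multiplicative under composition, and equals $k$ for an orientation-preserving $k$-sheeted covering.

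**Lemma 1.** *Let $K\neq\{1\}$ be a finite subgroup of $\mathrm{Sp}(1)$. Let $h:\mathrm{Sp}(1)\to\mathrm{Sp}(1)$ be continuous and $K$-invariant, meaning $h(q\kappa)=h(q)$ for all $\kappa\in K$. Then for every $e\in\mathrm{Sp}(1)$ there is a $q$ with $h(q)=qe$.*

*Proof.* Replacing $h(q)$ by $h(q)e^{-1}$, we may assume $e=1$. If $h$ has no fixed point, then $N((1-t)h(q)-tq)$, $0\le t\le1$, is a homotopy from $h$ to the rotation $q\mapsto-q$ of $\mathbb R^4$, so $\deg h=1$. But $K$ acts freely by rotations, and $h$ factors through the covering $\mathrm{Sp}(1)\to\mathrm{Sp}(1)/K$ of degree $|K|$. So $|K|$ divides $\deg h$, a contradiction. □

**Theorem 2.** *Every estimator has maximum error exactly $\rho_G$.*

*Proof.* Let $f$ be an estimator. If its values are quaternions, put $h(q)=f(q\Gamma)$. Otherwise let $h$ be a continuous lift, so that $R(h(q))=f(q\Gamma)$.

If $G$ is trivial, $h$ is invariant under $K=\{\pm1\}$. If not, fix $\gamma_0\in\Gamma\setminus\{\pm1\}$. Then $h(q\gamma_0)=\pm h(q)$, and the sign is independent of $q$ by connectedness. Hence $h$ is invariant under $K=\langle\gamma_0^2\rangle$. This group is non-trivial, because $\pm1$ are the only square roots of $1$ in $\mathbb H$.

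Choose $e$ with $\varepsilon(e)=\rho_G$. Lemma 1 gives a $q$ with $h(q)=qe$, and the error on the input $q\Gamma$ is $\rho_G$. □

The squaring step appears in [Xiang 2021] for $\gamma_0^2=-1$, the case needed for the Borsuk–Ulam theorem. Lemma 1 accepts any $\gamma_0^2\ne1$, which is why half-turns are no longer required. Theorem 2 also applies to Euler angle outputs, since they convert continuously to quaternions.

### 4.3 The Self-selecting Ensemble

We now prove the main theorem. The idea is that a tie at one anchor confines the input to a hyperplane of $\mathbb R^4$, and four independent hyperplanes meet only at the origin.

**Theorem 3.** *For every finite subgroup $G$ of $\mathrm{SO}(3)$ there are continuous functions $f_1,\dots,f_4:X\to\mathrm{Sp}(1)$ and $w_1,\dots,w_4:X\to\mathbb R$ such that $f_i(x)$ is correct whenever $w_i(x)=\max_j w_j(x)$. In particular, on every input at least one of the four continuous maps $R\circ f_i:\mathrm{SO}(3)/G\to\mathrm{SO}(3)$ is correct.*

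*Proof.* **Anchors.** Let $D$ be the finite set of differences of distinct elements of $\Gamma$. Choose unit quaternions $a_1,\dots,a_4$ so that
$$a_1d_1,\ a_2d_2,\ a_3d_3,\ a_4d_4\ \text{ is a basis of }\mathbb R^4\text{ for all }d_1,\dots,d_4\in D. \tag{1}$$
To do so, pick each $a_i$ in turn outside the finitely many proper subspaces $\mathrm{span}_{\mathbb R}(a_1d_1,\dots,a_{i-1}d_{i-1})\,d_i^{-1}$.

**Weights.** For unit quaternions $a,p$ define the margin
$$m(a,p)=\max\Big\{0,\ \min_{\gamma\in\Gamma\setminus\{1\}}a\cdot(p-p\gamma)\Big\}.$$
It is continuous, and it is positive exactly when $p$ is the unique point of $p\Gamma$ nearest to $a$. In that case $a\cdot p>0$, as we see by taking $\gamma=-1$. Put
$$w_i(x)=\sum_{p\in x}m(a_i,p),\qquad W(x)=\max_i w_i(x).$$
Each sum has at most one nonzero term.

Suppose $W(q\Gamma)=0$. Then every anchor has a tie: $a_i\cdot(q\gamma_i)=a_i\cdot(q\gamma_i')$ for some $\gamma_i\ne\gamma_i'$ in $\Gamma$. Equivalently, $q$ is orthogonal to $a_i(\gamma_i^{-1}-\gamma_i'^{-1})$ for $i=1,\dots,4$. By (1) these four vectors form a basis, so $q=0$, which is false. Hence $W>0$ everywhere.

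**Functions.** Define
$$f_i(x)=N\Big(\big(W(x)-w_i(x)\big)\,a_i+\sum_{p\in x}m(a_i,p)\,p\Big). \tag{2}$$
The coefficients in (2) are nonnegative and add up to $W(x)>0$. Each vector with a positive coefficient has positive dot product with $a_i$, so the argument of $N$ is nonzero. A sum over $p\in q\Gamma$ is a finite sum of continuous functions of $q$, so $w_i$ and $f_i$ are continuous on $X$.

Finally, if $w_i(x)=W(x)$, the argument of $N$ is a positive multiple of a single $p\in x$. Then $f_i(x)=p$ is correct. □

Independent uniformly random anchors satisfy (1) with probability one. For trivial $G$ we may take $1,\mathbf i,\mathbf j,\mathbf k$, and the selection rule becomes Shepperd's.

The same anchors and margins show that the ensemble cannot be made smaller.

**Theorem 4.** *Any three estimators are all incorrect on some common input. If $G$ is trivial, there is an input on which all three have error $\pi$.*

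*Proof.* Associate maps $h_1,h_2,h_3$ to the estimators as in the proof of theorem 2. They are invariant under a common non-trivial subgroup $K\subseteq\Gamma$. Set
$$V(q)=\sum_{i=1}^3\sum_{\gamma\in\Gamma}m\big(h_i(q),q\gamma\big)\,a_i\gamma^{-1}.$$
Reindexing the inner sum gives $V(q\kappa)=V(q)\kappa$ for $\kappa\in K$. For each $i$ at most one $\gamma$ contributes. Also $2\Gamma\subseteq D$, since $-1\in\Gamma$. So by (1), $V(q)$ is a real multiple of $a_4$ only if all the margins in the sum vanish.

Suppose this never happens. Then $V$ is nowhere zero, and $h(q)=q\,N(V(q))^{-1}$ is continuous and $K$-invariant. Lemma 1 with $e=a_4^{-1}$ gives a $q$ with $N(V(q))=a_4$, a contradiction.

So for some $q$, each $h_i(q)$ has at least two nearest points in $q\Gamma$, and therefore does not belong to $q\Gamma$. If $G$ is trivial, the tie is between $q$ and $-q$. Then $h_i(q)\cdot q=0$ and the error is $\pi$. □

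## 5 DISCUSSIONS

Table 2 compares what the proofs depend on.

*Table 2. Ingredients of the two principal results.*

| Result | In [Xiang 2021] | Here |
|---|---|---|
| Four functions suffice | Manifold structure of $X$, the category bound, sections over contractible sets, shrinking and blending | Finitely many proper subspaces do not cover $\mathbb R^4$; formula (2) |
| Tight error bound | Lifting, the Borsuk–Ulam theorem, a linear system chosen for each group; odd $C_n$ excluded | Lifting and the basic properties of degree; no group excluded |

The classification of finite rotation groups enters only when $\rho_G$ is evaluated.

For trivial $G$, our theorems 2, 3 and 4 give theorems 3, 6 and 7 of [Xiang 2021]. The original proofs of those special cases are already short, and the simplification we claim concerns general $G$. Margin weights also shorten the construction of the mixed Euler angle ensemble, as appendix B shows.

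All of these statements concern continuous functions. They do not say that training will find such functions.

## 6 CONCLUSION

In this paper, we proved that four functions solve rotation estimation under any finite symmetry, using the fact that ties at four generic anchors impose independent linear conditions on a unit quaternion. The proof gives the functions and the classifier in closed form. A single degree computation showed that one function attains the largest possible error and that three functions are not enough.

## A MATHEMATICS REVIEW

We verify table 1 with the Rodrigues vector description of fundamental zones, which is standard in crystallography [Frank 1988]. Conjugating $G$ does not change $\rho_G$, so we may place its axes in the usual positions.

For $C_n$ we have $\Gamma\subset\mathrm{span}(1,\mathbf k)$, so $\rho_G=\varepsilon(\mathbf i)=\pi$.

For the other groups, $\Gamma$ spans $\mathbb R^4$. Since $\varepsilon$ is constant on each coset $e\Gamma$, it suffices to consider those $e$ with $e\cdot1\ge e\cdot\gamma$ for all $\gamma\in\Gamma$. Because $\Gamma=-\Gamma$ spans, such an $e$ has positive real part. Thus $e=N(1+r)$ with $r\in\mathbb R^3$ a pure quaternion, and
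$$\cos\varepsilon(e)=\frac{1-\|r\|^2}{1+\|r\|^2}.$$

For $\gamma=\cos\frac\theta2+u\sin\frac\theta2$, with $u$ a unit axis and $0<\theta<2\pi$, the condition on $e$ reads $r\cdot u\le\tan\frac\theta4$. So each $k$-fold axis $u$ imposes exactly the constraint $|r\cdot u|\le\tan\frac{\pi}{2k}$. If $s$ is the maximum of $\|r\|^2$ on the resulting polyhedron, then $\cos\rho_G=(1-s)/(1+s)$.

- **$D_n$.** The polyhedron is a prism of half-height $\tan\frac\pi{2n}$ over a regular $2n$-gon of inradius $1$. So $s=\tan^2\frac\pi{2n}+\sec^2\frac\pi{2n}$ and $\cos\rho_G=-\sin^2\frac\pi{2n}$.
- **$T$.** The threefold axes give the octahedron $|r_1|+|r_2|+|r_3|\le1$. It lies in the unit ball, so the twofold axes add nothing. So $s=1$ and $\cos\rho_G=0$.
- **$O$.** The fourfold axes cut the same octahedron by $|r_j|\le t=\sqrt2-1$. The vertices are the signed permutations of $(t,t,1-2t)$. So $s=23-16\sqrt2$ and $\cos\rho_G=\frac{2\sqrt2-1}4$.
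- **$I$.** The fivefold axes give a regular dodecahedron of inradius $\tan\frac\pi{10}$. Its squared circumradius is $(15-6\sqrt5)\tan^2\frac\pi{10}=27-12\sqrt5$. This is less than $\tan^2\frac\pi6$, so the other axes add nothing. So $s=27-12\sqrt5$ and $\cos\rho_G=\frac{3\sqrt5-1}8$.

## B ADDITIONAL THEORETICAL RESULTS

The following is theorem 11 of [Xiang 2021]. We use essentially its charts, which come from [Grafarend and Kühnel 2011], and replace the case analysis by weights. With $R_x,R_y,R_z$ the rotations about the coordinate axes, its conventions are
$$R_{xyz}(\alpha,\beta,\psi)=R_z(\psi)R_y(\beta)R_x(\alpha),\qquad R_{xzy}(\alpha,\beta,\psi)=R_y(-\psi)R_z(\beta)R_x(\alpha).$$

**Theorem 5.** *There are continuous maps $f_1,\dots,f_4:\mathrm{SO}(3)\to\mathbb R^3$ such that every rotation $M$ equals one of $R_{xyz}(f_1(M))$, $R_{xyz}(f_2(M))$, $R_{xzy}(f_3(M))$, $R_{xzy}(f_4(M))$.*

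*Proof.* From the entries of $M$ form the complex numbers
$$u=M_{11}+\mathrm iM_{21},\quad v=M_{33}+\mathrm iM_{32},\quad u'=M_{11}+\mathrm iM_{31},\quad v'=M_{22}-\mathrm iM_{23}.$$
Rows and columns of $M$ are unit vectors, so $|u|=|v|$ and $|u'|=|v'|$. Multiplying out the elemental rotations gives
$$M=R_{xyz}(\arg v,\,-\arcsin M_{31},\,\arg u)\quad\text{if }u\neq0,$$
$$M=R_{xzy}(\arg v',\,\arcsin M_{21},\,\arg u')\quad\text{if }u'\neq0.$$

Let $\sigma(z)=|z|+\mathrm{Re}\,z$, which is nonnegative and vanishes exactly on $(-\infty,0]$. Then $\arg z$ has a bounded continuous branch where $\sigma(z)>0$, and another where $\sigma(-z)>0$. Put
$$w_1=\sigma(u)\sigma(v),\quad w_2=\sigma(u)\sigma(-v),\quad w_3=\sigma(-u')\sigma(v'),\quad w_4=\sigma(-u')\sigma(-v').$$
On the set $\{w_i>0\}$, these branches give a bounded continuous triple $s_i$ of correct angles of the required type.

We have $w_1+w_2=2|u|\sigma(u)$ and $w_3+w_4=2|u'|\sigma(-u')$. If both sums vanished, then $u\in(-\infty,0]$ and $u'\in[0,\infty)$, and the first column of $M$ would be zero. Hence $W=\max_iw_i>0$.

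Define $f_i=(w_i/W)\,s_i$ where $w_i>0$, and $f_i=0$ elsewhere. This is continuous because $s_i$ is bounded, and it is correct wherever $w_i=W$. □
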